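# An Osgood threshold for strong convergence in nonlinear split feasibility problems under tangential cone conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding $x\in C$ with $F(x)\in Q$, where $F$ is smooth and nonlinear and $C$ is a bounded closed convex subset of a $p$-uniformly convex and uniformly smooth Banach space. Nonlinearity is measured by a tangential cone condition with a concave modulus $\varphi$. For uniformly smooth target spaces, under a one-sided form of this condition with $\int_0^1 ds/\varphi(s)=\infty$, we give a self-adaptive projection method that turns any sequence in $C$ with vanishing residual into one that converges strongly to a solution. This covers the classical cone condition with an arbitrarily large, unknown constant. The integral condition is sharp in separable spaces when $C$ is not compact. If the integral is finite, then for every randomized algorithm using local information there is an injective, completely continuous $C^\infty$ map into $\ell_2$, satisfying the cone condition and having no spurious critical points in $C$, whose zero the algorithm almost surely fails to approach in norm. The same threshold governs the existence of regularization methods that use finitely many local evaluations.

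**Mathematics Subject Classification.** 47J06, 47J25, 65J15, 65J20, 68Q17.

**Keywords.** Nonlinear split feasibility problem, strong convergence, tangential cone condition, Osgood condition, Banach space.

## 1. Introduction

Let $F:E_1\to E_2$ be a differentiable map between real Banach spaces, let $C\subset E_1$ be closed and convex, and let $Q\subset E_2$ be closed. The *nonlinear split feasibility problem* asks for a point

$$x\in C\quad\text{with}\quad F(x)\in Q. \tag{1}$$

We write $\Omega$ for its solution set and $r(x)=\operatorname{dist}(F(x),Q)$ for the residual. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence.

The case of a linear map $F=A$ and a convex set $Q$ goes back to Censor and Elfving [7]. Byrne's CQ algorithm [6] solves it in the weak topology of a Hilbert space. Banach space methods were given by Schöpfer et al. [21] and Wang [25]. Standard projection methods can fail to converge in norm [5,13], but in convex problems an additional projection onto two half-spaces repairs this [1]. Shehu, Vuong and Cholamjiak [22] combined that device with inertia. With $f=r^p/p$ and the notation of Sect. 2, their method is

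$$\begin{cases}
w_n=J_p^{-1}\big[J_px_n+\alpha_n(J_px_n-J_px_{n-1})\big],\\
y_n=\Pi_CJ_p^{-1}\big[J_pw_n-\rho_nf^{p-1}(w_n)\|\nabla f(w_n)\|^{-p}\nabla f(w_n)\big],\\
C_n=\{u:\Delta_p(y_n,u)\le\Delta_p(w_n,u)\},\\
Q_n=\{u:\langle J_px_0-J_px_n,x_n-u\rangle\ge0\},\\
x_{n+1}=\Pi_{C_n\cap Q_n}x_0 .
\end{cases} \tag{2}$$

For bounded $\{\alpha_n\}$ and suitable $\{\rho_n\}$, they proved strong convergence in $p$-uniformly convex and uniformly smooth spaces, without knowledge of $\|A\|$. Their proof rests on the inequality

$$\langle\nabla r(x),z-x\rangle\le -r(x),\qquad z\in\Omega. \tag{3}$$

They concluded by proposing an extension to nonlinear and nonconvex problems.

Such problems have been studied in finite dimensions [9,10,17,26]. In infinite dimensions, the best understood case is the ill-posed equation $Q=\{y\}$. The standard hypothesis there is the *tangential cone condition*

$$\|F(x')-F(x)-F'(x)(x'-x)\|\le\eta\,\|F(x')-F(x)\|. \tag{4}$$

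**Theorem 1.1** (Hanke, Neubauer and Scherzer [11]). *Let $E_1,E_2$ be Hilbert spaces. Suppose that on the ball $B(x_0,2\rho)$ the map $F$ is continuously differentiable, $\|F'\|\le1$, and (4) holds with $\eta<1/2$. If $F(x)=y$ is solvable in $B(x_0,\rho)$, then the iteration $x_{n+1}=x_n-F'(x_n)^*(F(x_n)-y)$ converges strongly to a solution.*

This was carried over to Banach spaces in [14], to $\eta<1$ in [16], and to related one-sided conditions in [15]. Like (3), these hypotheses make the residual decrease in the direction of a solution. For $\eta>1$ this property is lost, and the residual can have spurious local minima.

It is natural to ask how much nonlinearity a strongly convergent method can tolerate when the method itself is unrestricted. We consider the scale of conditions

$$\|F(x')-F(x)-F'(x)(x'-x)\|\le\varphi\big(\|F(x')-F(x)\|\big),\qquad x,x'\in C, \tag{5}$$

with $\varphi$ concave. Conditions of this type, with the derivative taken at the solution, appear in the theory of Tikhonov regularization [4,12]. On this scale, the answer turns out to be Osgood's uniqueness criterion for ordinary differential equations [20]:

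$$\int_0^1\frac{ds}{\varphi(s)}=\infty. \tag{6}$$

For bounded $C$, and under the standing assumptions of Sect. 2, we prove the following.

- Suppose that (3) holds for one solution with its right-hand side replaced by $+\kappa\varphi(r(x))$, where $\varphi$ satisfies (6). Then any sequence in $C$ with vanishing residual can be converted into one that converges strongly to a solution (Theorem 3.5). The set $Q$ need not be convex, and $\kappa$ need not be known.
- Let $E_1$ be separable, $E_2=\ell_2$ and $Q=\{0\}$. Some algorithm using local information solves all consistent problems satisfying (5) in norm if and only if $C$ is compact or (6) holds (Theorem 3.8). The impossibility persists for randomized algorithms and for smooth injective maps without spurious critical points (Theorem 3.7).
- In Hilbert space, there is a class of problems on which the nonlinear CQ iteration always converges weakly, while no algorithm using local information always converges strongly (Proposition 5.1). Also, uniform residual rates, which exist under (4) for $\eta<1$, are impossible for every $\eta>1$ (Proposition 5.2).

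Thus the classical bound on $\eta$ is a threshold for rates, and the threshold for strong convergence is (6). We are not aware of an earlier characterization of this kind.

Several ingredients are borrowed. Retaining all cuts is the shrinking projection method of Takahashi et al. [24]. Ye and He [27] combined retained cuts with a search along a segment for nonmonotone variational inequalities. Lemma 3.4 is a version of Minty's argument [18] in which Osgood's comparison principle replaces monotonicity. The negative results use resisting oracles in the manner of Nemirovsky and Yudin [19], together with the diagonalization familiar from computability theory and from [2].

Section 2 fixes the setting, and Sect. 3 contains the main theorems. Section 4 treats noisy data, Sect. 5 gives two examples, and Sect. 6 concludes.

## 2. Preliminaries and lemmas

Our standing assumptions are as follows.

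- **(A1)** $E_1$ is $p$-uniformly convex, $p\ge2$, and uniformly smooth. The set $C$ is nonempty, closed and convex, with diameter at most $R$, where $R>0$.
- **(A2)** $E_2$ is uniformly smooth, and every $y\in E_2$ has a nearest point in $Q$. We fix one such point $P_Qy$.
- **(A3)** $F$ is continuously differentiable. On $C$, its derivative is uniformly continuous and bounded by some $L>0$.

Let $J_p$ be the derivative of $\|\cdot\|^p/p$ on $E_1$, and put

$$\Delta_p(x,u)=\tfrac1p\|u\|^p-\tfrac1p\|x\|^p-\langle J_px,u-x\rangle .$$

The Bregman projection $\Pi_Dx$ minimizes $\Delta_p(x,\cdot)$ over a nonempty closed convex set $D$. There is $c>0$ such that (see [21,22])

$$c\|u-\Pi_Dx\|^p\le\Delta_p(\Pi_Dx,u)\le\Delta_p(x,u)-\Delta_p(x,\Pi_Dx),\qquad u\in D. \tag{7}$$

A *modulus* is a continuous, concave, nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *Osgood* if (6) holds. Every modulus is subadditive and satisfies

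$$a\varphi(s)\le\varphi(as)\quad(0\le a\le1),\qquad \varphi(as)\le a\varphi(s)\quad(a\ge1). \tag{8}$$

For $0\neq y\in E_2$, let $j(y)$ be the unit functional with $\langle j(y),y\rangle=\|y\|$, and let $j(0)=0$. Define

$$g(x)=F'(x)^*j\big(F(x)-P_QF(x)\big).$$

On $C$, the residual $r$ is $L$-Lipschitz and $\|g\|\le L$. Our substitute for (3) is the existence of $z\in\Omega$ and $\kappa>0$ with

$$\langle g(x),z-x\rangle\le\kappa\varphi(r(x)),\qquad x\in C. \tag{9}$$

If $Q$ is a single point, then (5) gives $\langle g(x),z-x\rangle\le-r(x)+\varphi(r(x))$. Hence (9) holds with $\kappa=1$ for every $z\in\Omega$.

**Lemma 2.1.** *Assume (A1)–(A3). For each $a>0$ there is a nondecreasing function $m_a$, with $m_a(h)\to0$ as $h\to0$, such that*

$$r(x')\le r(x)+\langle g(x),x'-x\rangle+\|x'-x\|\,m_a(\|x'-x\|)$$

*whenever $x,x'\in C$ and $r(x)\ge a$. If $F'$ is Lipschitz on $C$ and $E_2$ is $2$-uniformly smooth, one can take $m_a(h)=O(h+h/a)$.*

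*Proof.* Let $\rho$ be the modulus of smoothness of $E_2$, and let $m$ be the modulus of continuity of $F'$ on $C$. Put $y=F(x)-P_QF(x)$, $d=F(x')-F(x)$ and $h=\|x'-x\|$. Since $\|y-d\|\ge\|y\|-\langle j(y),d\rangle$, the definition of $\rho$ gives

$$r(x')\le\|y+d\|\le\|y\|+\langle j(y),d\rangle+2\|y\|\rho(Lh/\|y\|).$$

Moreover, $\|d-F'(x)(x'-x)\|\le h\,m(h)$. The quotient $\rho(s)/s$ is nondecreasing and tends to zero with $s$. Hence $m_a(h)=m(h)+2a\rho(Lh/a)/h$ has the required properties. $\square$

For the negative results we need a broad notion of algorithm.

**Definition 2.2.** A *local algorithm* acts on continuously differentiable maps $F:E_1\to\ell_2$. It draws a seed $\omega$ uniformly from $[0,1]$. At step $n$, it selects a query $u_n\in E_1$ and an iterate $x_n\in E_1$ as functions of $\omega$ and of the germs of $F$ at $u_1,\dots,u_{n-1}$. For each fixed $F$, these points must be measurable in $\omega$. The algorithm is *deterministic* if it ignores $\omega$.

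A germ determines the value of $F$ and all its derivatives at the point, including the whole operator $F'(u_n)^*$. The algorithm may know $C$ and $\varphi$, and it has unlimited memory and computing power. A method that makes several queries per iteration fits the definition by repeating its current iterate.

**Lemma 2.3.** *Let $E_1$ be separable and reflexive, and let $C\subset E_1$ be bounded, closed, convex and not compact. After a translation, $0\in C$, and there are $e_j\in C$ and $e_j^*\in E_1^*$, $j\ge0$, and a compact linear operator $B:E_1\to\ell_2$ such that:*

(i) *$e_i^*(e_j)=\delta_{ij}$ and $Be_j=0$;*

(ii) *$\{e_j^*\}$ is bounded and tends to zero uniformly on compact sets;*

(iii) *$x=0$ whenever $Bx=0$ and $e_j^*(x)=0$ for all $j$.*

*Proof.* Some sequence in $C$ converges weakly and stays away from its limit in norm. Translate this limit to $0$. By the Bessaga–Pełczyński principle [3], a weakly null sequence bounded away from zero has a basic subsequence $\{e_j\}$.

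Extend its coordinate functionals to a bounded sequence in $E_1^*$, and pass to a subsequence along which they converge weakly. The limit vanishes on every $e_j$, so subtracting it preserves biorthogonality and yields (ii).

Let $Y$ be the closed span of the remaining $e_j$. By separability, $Y$ is the common kernel of a sequence of functionals $f_i$ of norm at most one. Take $Bx=(2^{-i}f_i(x))_i$. Then (iii) holds because $\{e_j\}$ is a basis of $Y$. $\square$

## 3. Main results

We first prove convergence under Osgood's condition and then show that the condition cannot be weakened. A *guide* is any sequence $\{v_n\}\subset C$ with $r(v_n)\to0$.

*Algorithm 3.1.* Fix a modulus $\varphi$, a guide $\{v_n\}$, a point $x_0\in E_1$ and $\kappa_1>0$. Set $D_1=C$. For $n\ge1$, compute

$$\begin{cases}
x_n=\Pi_{D_n}x_0,\\
w_n=x_n+\alpha_n(v_n-x_n),\\
H_n=\{u\in D_n:\langle g(w_n),u-w_n\rangle\le\kappa_n\varphi(r(w_n))\},
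\end{cases}$$

where $\alpha_n\in\{0,\frac1n,\dots,1\}$ is chosen to maximize

$$\langle g(w_n),x_n-w_n\rangle-\kappa_n\varphi(r(w_n)).$$

If $H_n\neq\emptyset$, set $D_{n+1}=H_n$ and $\kappa_{n+1}=\kappa_n$. Otherwise *restart*, setting $D_{n+1}=C$ and $\kappa_{n+1}=2\kappa_n$.

*Remark 3.2.* The guide may come from any method that drives the residual to zero, and it need not converge. If $E_1$ is separable and $\Omega\ne\emptyset$, a guide is always available: take a point of least residual among the first $n$ terms of a fixed dense sequence in $C$.

**Lemma 3.3.** *Assume (A1)–(A3) and (9). Then Algorithm 3.1 restarts finitely often, and the final value $\bar\kappa$ of $\kappa_n$ is at most $\max\{\kappa_1,2\kappa\}$. Moreover, $\{x_n\}$ converges strongly and $\sum_n\|x_{n+1}-x_n\|^p<\infty$.*

*Proof.* If $D_n=C$ and $\kappa_n\ge\kappa$, then (9) keeps $z$ in all later sets, and no further restart occurs. This proves the first two claims.

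After the last restart the sets $D_n$ decrease. Hence (7) gives, for all large $n$ and all $k\ge n$,

$$c\|x_k-x_n\|^p\le\Delta_p(x_0,x_k)-\Delta_p(x_0,x_n).$$

Thus $\Delta_p(x_0,x_n)$ is eventually nondecreasing. It is bounded because $C$ is bounded. So $\{x_n\}$ is a Cauchy sequence, and summing with $k=n+1$ proves the last claim. $\square$

The cuts in Algorithm 3.1 never exclude the points $w_n$ at which they are made. The next lemma explains why they nevertheless force the residual to zero.

**Lemma 3.4.** *Assume (A1)–(A3). Let $v,x\in C$, $\kappa>0$, $\epsilon\ge0$ and $n\ge1$, and suppose that*

$$\langle g(w),x-w\rangle\le\kappa\varphi(r(w))+\epsilon\quad\text{for } w=v+\tfrac in(x-v),\ i=0,\dots,n. \tag{10}$$

(i) *If $\max\{r(v),2LR/n\}\le a<r(x)/2$, then*

$$\int_a^{r(x)/2}\frac{ds}{\kappa\varphi(s)+\epsilon'}\le\log\frac{2LR}{r(x)}, \tag{11}$$

*where $\epsilon'=\epsilon+\kappa\varphi(LR/n)+2R\,m_{a/2}(R/n)$.*

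(ii) *Let $\varphi$ be Osgood. Suppose that (10) holds for all large $n$ with data $v_n,x_n,\epsilon_n$ and a fixed $\kappa$. If $r(v_n)\to0$ and $\epsilon_n\to0$, then $r(x_n)\to0$.*

*Proof.* (i) Put

$$w(t)=v+t(x-v),\qquad u(t)=r(w(t)),\qquad h(t)=\langle g(w(t)),x-v\rangle.$$

The function $u$ is $LR$-Lipschitz on $[0,1]$. Let $t_1$ be the first time at which $u=r(x)/2$, and let $t_0$ be the last earlier time at which $u=a$. Then $u\ge a$ on $[t_0,t_1]$, and $1-t_1\ge r(x)/(2LR)$.

Let $u$ be differentiable at $t\in(t_0,t_1)$, and put $t'=\lfloor nt\rfloor/n$. Then $u(t')\ge a/2$. Lemma 2.1 gives $u'(t)\le h(t)$. Applying that lemma to the pair $w(t),w(t')$ in both orders and adding, we also get

$$h(t)\le h(t')+2R\,m_{a/2}(R/n).$$

By (10) and the subadditivity of $\varphi$,

$$(1-t')h(t')\le\kappa\varphi(u(t))+\kappa\varphi(LR/n)+\epsilon.$$

Consequently,

$$u'(t)\le\frac{\kappa\varphi(u(t))+\epsilon'}{1-t}\quad\text{for almost every }t\in(t_0,t_1).$$

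Dividing by the numerator and integrating proves (11).

(ii) Suppose that $r(x_n)\ge b>0$ along a subsequence, and fix $0<a<b/2$. Part (i) applies for large $n$ in this subsequence, and $\epsilon'\to0$. Hence

$$\int_a^{b/2}\frac{ds}{\kappa\varphi(s)}\le\log\frac{2LR}{b}.$$

Letting $a\to0$ contradicts (6). $\square$

**Theorem 3.5.** *Assume (A1)–(A3). Let $\varphi$ be Osgood, and suppose that (9) holds for some $z\in\Omega$ and $\kappa>0$. Then, for every guide, Algorithm 3.1 converges strongly to a solution of (1). In addition:*

(i) *If (9) holds with $\kappa=\kappa_1$ for every $z\in\Omega$, then the limit minimizes $\Delta_p(x_0,\cdot)$ over $\Omega$.*

(ii) *If $\varphi(s)=s$, $F'$ is Lipschitz on $C$, and $E_2$ is $2$-uniformly smooth, then*

$$\min_{n\le k\le2n}r(x_k)=O\Big(\big(\sup_{k\ge n}r(v_k)+n^{-1/p}\big)^{1/(\bar\kappa+1)}\Big).$$

*Proof.* After the last restart we have $x_{n+1}\in H_n$. Therefore

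$$\langle g(w_n),x_n-w_n\rangle-\bar\kappa\varphi(r(w_n))\le\langle g(w_n),x_n-x_{n+1}\rangle\le L\|x_{n+1}-x_n\|=:\epsilon_n .$$

By the choice of $\alpha_n$, condition (10) holds for $v_n,x_n,\bar\kappa,\epsilon_n$. Lemmas 3.3 and 3.4 show that $\{x_n\}$ converges strongly and that $r(x_n)\to0$. The limit therefore lies in $\Omega$.

In case (i), $\Omega\subset D_n$ for all $n$. Thus $\Delta_p(x_0,x_n)\le\Delta_p(x_0,z)$ for every $z\in\Omega$, and we pass to the limit.

For (ii), let $n$ be large. Lemma 3.3 provides $k\in[n,2n]$ with $\epsilon_k=O(n^{-1/p})$. Put $b=r(x_k)$ and $a=\sup_{l\ge n}r(v_l)+n^{-1/2}$. If $b\le2a$, the estimate holds. Otherwise (11) applies, with $\epsilon'=O(n^{-1/p})$ by Lemma 2.1, and it gives

$$\frac{\bar\kappa b/2+\epsilon'}{\bar\kappa a+\epsilon'}\le\Big(\frac{2LR}{b}\Big)^{\bar\kappa}.$$

Hence $b^{\bar\kappa+1}=O(a+\epsilon')$. $\square$

We turn to the converse. When (6) fails, the equation $u'=\varphi(u)$ has a solution that leaves zero. We use this to build an equation for one variable which a second variable can switch off without violating (5).

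**Lemma 3.6.** *Let $\varphi$ be a modulus that is not Osgood. There is a $C^\infty$ map $V:\mathbb R^2\to\mathbb R^5$ such that:*

(i) *$V(\xi,\zeta)=V(\xi,0)$ for $\zeta\le1/3$, and $V(\xi,\zeta)=0$ for $\zeta\ge2/3$;*

(ii) *$V(\cdot,0)$ is injective, $V(0,0)=0$, and $\xi\,\partial_\xi|V(\xi,0)|^2>0$ for $\xi\neq0$;*

(iii) *$\partial_\zeta|V|^2\le0$;*

(iv) *for every bounded $Z\subset\mathbb R^2$ and every $\delta>0$, the map $\mu V$ satisfies (5) on $Z$ with modulus $\delta\varphi$ for all sufficiently small $\mu\ge0$.*

*Proof.* We first pass to a smaller modulus. Since $1/\varphi$ is integrable near zero, $\varphi(s)/s\to\infty$ as $s\to0$. By dominated convergence, choose $L_k\ge2^k$ with $\int_0^1(\varphi(s)+L_ks)^{-1}ds\le2^{-k}$. Put

$$\varphi_0(s)=\Big(\sum_{k\ge1}\frac1{\varphi(s)+L_ks}\Big)^{-1},\qquad\varphi_0(0)=0.$$

The harmonic mean is concave and increasing in its arguments, so $\varphi_0$ is a modulus. It is not Osgood, and $\varphi_0(s)/\varphi(s)\to0$ as $s\to0$.

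Define $u(t)=0$ for $t\le0$, and define it by $\int_0^{u(t)}ds/\varphi_0(s)=t$ for $t>0$. Then $u'=\varphi_0(u)$. Let $\psi$ be the convolution of $u$ with a smooth probability density that is positive exactly on $(0,1)$. The function $\psi$ is smooth, vanishes on $(-\infty,0]$, and has positive derivative on $(0,\infty)$. Jensen's inequality gives

$$0\le\psi'\le\varphi_0(\psi). \tag{12}$$

Now set

$$\theta(\zeta)=\frac{\psi(\frac23-\zeta)}{\psi(\frac23-\zeta)+\psi(\zeta-\frac13)},\qquad h_1=\psi(\xi^2)\theta(\zeta),\qquad h_2=h_1\,(1-\theta(\zeta)),$$

$$V=\big(h_1,\ h_1\xi,\ h_2,\ h_2\xi,\ h_2(\zeta-1)\big).$$

Properties (i) and (ii) follow from these formulas. For (iii), note that

$$|V|^2=\psi(\xi^2)^2\Big[(1+\xi^2)\theta^2+\big(1+\xi^2+(\zeta-1)^2\big)\theta^2(1-\theta)^2\Big].$$

Only $\zeta\in[1/3,2/3]$ needs attention. There $\theta$ and $(\zeta-1)^2$ decrease. The bracket is nondecreasing in $\theta$, because $(1-\theta)(1-2\theta)\ge-1/8$. This proves (iii).

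For (iv), write $\lesssim$ for inequalities up to constants depending on $Z$ and $\varphi_0$. By (8), on bounded ranges of $a,s\ge0$ we have

$$s\lesssim\varphi_0(s),\qquad a\varphi_0(s)\lesssim\varphi_0(as)\lesssim\varphi_0(s).$$

Together with (12), the quotient rule gives $|\theta'|\lesssim\varphi_0(\theta(1-\theta))$. It follows that

$$|\partial_\xi V|\lesssim\varphi_0(h_1),\qquad|\partial_\zeta V|\lesssim\varphi_0(h_2).$$

Take $y=(\xi,\zeta)$ and $y'=(\xi',\zeta')$ in $Z$, and put $\sigma=|V(y')-V(y)|$. The identity

$$h_1(y)(\xi'-\xi)=\big[h_1(y')\xi'-h_1(y)\xi\big]-\big[h_1(y')-h_1(y)\big]\xi'$$

shows that $h_1(y)|\xi'-\xi|\lesssim\sigma$. In the same way, $h_2(y)|\zeta'-\zeta|\lesssim\sigma$. Therefore

$$|V'(y)(y'-y)|\lesssim\varphi_0(h_1(y))|\xi'-\xi|+\varphi_0(h_2(y))|\zeta'-\zeta|\lesssim\varphi_0(\sigma).$$

So the left-hand side of (5) for $V$ is at most $M\varphi_0(\sigma)$, for some $M$ depending on $Z$. For $\mu V$ with $\mu\le1$, it is at most $M\varphi_0(\mu\sigma)$. Since $\sigma$ is bounded and $\varphi_0=o(\varphi)$, this is at most $\delta\varphi(\mu\sigma)$ for all small $\mu$. $\square$

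**Theorem 3.7.** *Let $E_1$ be separable and reflexive, let $C\subset E_1$ be bounded, closed, convex and not compact, and let $\varphi$ be a modulus that is not Osgood. For every local algorithm there is a map $F:E_1\to\ell_2$ with the following properties.*

(i) *$F$ is $C^\infty$, each of its derivatives is bounded on bounded sets, and $F$ and $F'$ are sequentially weak-to-norm continuous.*

(ii) *$F$ is injective and has a zero $z\in C$.*

(iii) *$F$ satisfies (5).*

(iv) *The derivative of $f=\frac12\|F\|^2$ vanishes at no point of $C\setminus\{z\}$.*

(v) *With probability one, the iterates of the algorithm do not converge strongly to $z$.*

*Proof.* Use Lemma 2.3, and name the coordinates

$$t=e_0^*(x),\qquad \xi_j=e_{2j-1}^*(x),\qquad\zeta_j=e_{2j}^*(x),\qquad j\ge1.$$

The idea is to keep the correct value of $t$ hidden, so that $F$ can still be changed in an unexplored slab. In this slab we force some $\xi_j$ to be positive at the solution. If the algorithm follows, we cancel that requirement by means of a coordinate $\zeta_k$ which it has hardly explored.

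Let $K\ge1$ bound all coordinates on $C$. Put

$$\varepsilon=\min\Big\{\frac1{100},\frac{\varphi(K)}{40K}\Big\},\qquad\lambda_j=\frac{\varepsilon2^{-j}}{K+1},\qquad a_i=2^{-i-1},\qquad\beta_n=2^{-n-2}.$$

All maps in the construction have the form

$$F(x)=\Big(\gamma(t),\ \big(\lambda_j\gamma(t)\xi_j\big)_j,\ \big(\lambda_jc_j(t)\xi_j\big)_j,\ \big(\lambda_j(\zeta_j-b_j(t))\big)_j,\ \big(U_j(x)\big)_j,\ Bx\Big), \tag{13}$$

where $U_j(x)\in\mathbb R^5$. We identify the target Hilbert sum with $\ell_2$. The initial map $F_0$ has $\gamma(t)=t-\tau_0$, $c_j=1$, $b_j=0$ and $U_j=0$. We put $\tau_0=\delta_0=1/8$.

Enumerate the dyadic subintervals of $[0,1]$ as $S_1,S_2,\dots$. To each $S_i$ we attach a *task* $i$. At any stage a task is either idle or holds one index $j$, and initially all tasks are idle. Fix a sequence $i(n)$ that takes every positive integer value infinitely often. Stage $n\ge1$ consists of Steps 1 and 2, which change $F_{n-1}$ first into a map $G_n$ and then into $F_n$.

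*Step 1: hiding the zero of $\gamma$.* Let $J_0=\{t:|t-\tau_{n-1}|<\delta_{n-1}/4\}$. We add to $\gamma$ a smooth function with compact support in $J_0$ whose derivatives of orders $0,\dots,n+1$ are bounded by $\varepsilon2^{-n}$. We claim that this can be done so that, for some interval

$$I_n=[\tau_n-\delta_n,\tau_n+\delta_n]\subset J_0,\qquad\delta_n>0,$$

we have $\gamma(t)=t-\tau_n$ on $I_n$, and the run on the resulting map $G_n$ satisfies

$$\mathbb P\{t(u_l)\in I_n\text{ for some }l\le n\}\le2^{-n}. \tag{14}$$

We use $n$ rounds, starting with $\sigma_0=\tau_{n-1}$. Suppose that after $l$ rounds, $\gamma(t)=t-\sigma_l$ on an open interval $J_l\ni\sigma_l$. Suppose also that the first $l$ queries have $t\notin J_l$, outside an event of probability at most $l2^{-n}/n$.

Take a smooth function $\chi$ with compact support in $J_l$ that equals $1$ near $\sigma_l$. The random variable $t(u_{l+1})$ has at most countably many atoms. Choose a non-atom $\sigma_{l+1}$ so close to $\sigma_l$ that $\chi=1$ near it and that the derivatives of $(\sigma_{l+1}-\sigma_l)\chi$ of orders $0,\dots,n+1$ are at most $\varepsilon2^{-n}/n$. Then choose an open interval $J_{l+1}\subset\{\chi=1\}$ around $\sigma_{l+1}$ with

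$$\mathbb P\{t(u_{l+1})\in J_{l+1}\}\le2^{-n}/n.$$

Subtract $(\sigma_{l+1}-\sigma_l)\chi$ from $\gamma$. Outside the exceptional event, the first $l$ answers are unchanged, and hence so are the first $l+1$ queries. This completes the round. Finally, take $\tau_n=\sigma_n$ and $I_n\subset J_n$.

*Step 2: serving task $i=i(n)$.* Choose a smooth $\chi_n:\mathbb R\to[0,1]$, supported in $I_n$ and equal to $1$ for $|t-\tau_n|\le\delta_n/2$. Call a function of at most three coordinates *$n$-small* if its derivatives of orders $0,\dots,n+1$ have norm at most $\varepsilon2^{-n}\delta_n$ whenever those coordinates are bounded by $K+n$.

Suppose first that the task is idle. Choose an index $j$, not opened before, so large that $\lambda_j\chi_n(t)\xi_j$ is $n$-small. Choose $\mu_j>0$ so small that the following hold.

- Both $\mu_j\chi_n(t)V(\xi-a_i,0)$ and $\mu_j\chi_n(t)V(\xi-a_i,\zeta/\beta_n)$ are $n$-small.
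- For $0\le\mu\le\mu_j$, the map $\mu V$ satisfies (5) with modulus $2^{-n-2}\varphi$ on $[-K-1,K+1]\times[-K/\beta_n,K/\beta_n]$.

*Open* the index $j$ by setting

$$c_j=1-\chi_n,\qquad U_j=\mu_j\chi_n(t)V(\xi_j-a_i,0).$$

The task now holds $j$.

Suppose instead that the task already holds an index $j$, opened at stage $m<n$. Test whether the run on $G_n$ satisfies

$$\mathbb P\{\omega\in S_i:\ \xi_j(x_l)>a_i/2\text{ for some }l\le n\}\ge|S_i|/2. \tag{15}$$

If it does not, put $F_n=G_n$. If it does, choose an index $k$, not used in an earlier closing, so large that $\lambda_k\beta_m\chi_n(t)$ is $n$-small and the run on $G_n$ satisfies

$$\mathbb P\{\zeta_k(u_l)\ge\beta_m/3\text{ for some }l\le n\}\le2^{-n}. \tag{16}$$

This is possible because $\zeta_k\to0$ pointwise. Choose $\nu\in(0,1]$ so that $\nu\lambda_j\chi_n(t)\xi_j$ is $n$-small. *Close* the index $j$ by setting

$$b_k=\beta_m\chi_n,\qquad c_j=1-\chi_m+\nu\chi_n,\qquad U_j=\mu_j\chi_m(t)V(\xi_j-a_i,\zeta_k/\beta_m).$$

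The task becomes idle.

*Step 3: the limit map.* Each of $c_j,b_j,U_j$ changes at most twice. The functions $\gamma$ converge with all their derivatives, and the limit satisfies $|\gamma'-1|\le\varepsilon$. The intervals $I_n$ shrink to a point $\tau\in[0,1/4]$, with $\gamma(\tau)=0$ and $\chi_n(\tau)=1$ for all $n$.

Define $F$ by (13) with these limiting components. It is the sum of

$$\big(\gamma(t),\ (\lambda_j\gamma(t)\xi_j)_j,\ (\lambda_j\xi_j)_j,\ (\lambda_j\zeta_j)_j,\ 0,\ Bx\big)$$

and of at most two $n$-small terms for each $n$. Here $U_j$, in its final form, is counted at the stage at which $j$ was opened. The series converges with all derivatives, uniformly on bounded sets. Each small term depends on finitely many functionals, and the linear operators above are compact. This proves (i).

Call $j$ *permanent* if it is opened and never closed. Each task has at most one permanent index. Let $z$ be the combination of the vectors $e_j$ with coordinates

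$$t(z)=\tau,\qquad\zeta_k(z)=b_k(\tau),\qquad \xi_j(z)=\begin{cases}a_i&\text{if $j$ is permanent for task $i$},\\0&\text{otherwise.}\end{cases}$$

These numbers are nonnegative, and their sum is at most $\frac14+\sum_n\beta_n+\sum_ia_i=1$. Hence $z\in C$. We have $c_j(\tau)=0$ for permanent $j$, and $c_j(\tau)>0$ otherwise. Lemma 3.6(i) and (ii) now give $F(z)=0$.

The value $F(x)$ determines $Bx$, then $t$, and then every $\zeta_k$. If $t\ne\tau$, the second block of (13) determines every $\xi_j$. If $t=\tau$, then $\xi_j$ is determined by $U_j$ when $j$ is permanent, and by the third block otherwise. By Lemma 2.3(iii), $F$ is injective. This proves (ii).

*Step 4: the cone condition.* Let $x,x'\in C$ have first coordinates $t,t'$, and put $s=\|F(x')-F(x)\|$. The first block of (13) and (8) give

$$|t'-t|\le2\min\{s,K\}\le\frac{2K}{\varphi(K)}\varphi(s). \tag{17}$$

The block $Bx$ is linear and has no remainder. Write any other component as $G(t,y)$, where $y$ collects the remaining coordinates. Its remainder in (5) equals

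$$\big[G(t',y')-G(t,y')-\partial_tG(t,y)(t'-t)\big]+\big[G(t,y')-G(t,y)-\partial_yG(t,y)(y'-y)\big].$$

The first bracket is at most $2\varepsilon|t'-t|$ for $\gamma$, and at most $2\sup\|\partial_tG\|\,|t'-t|$ in general. The supremum is at most $2\varepsilon$ for the second block, and the suprema for the small terms add up to at most $2\varepsilon$. By (17), the first brackets contribute in total at most

$$10\varepsilon|t'-t|\le\varphi(s)/2.$$

The second bracket vanishes except for the components $U_j$. If $j$ was opened at stage $m$, the choice of $\mu_j$ bounds this bracket by $2^{-m-2}\varphi(s_j)$, where

$$s_j=|U_j(t,y')-U_j(t,y)|\le s+\varepsilon|t'-t|\le2s.$$

At most one index is opened at each stage. So the second brackets contribute at most $\sum_{m\ge1}2^{-m-1}\varphi(s)=\varphi(s)/2$. This proves (iii).

*Step 5: critical points.* Partial derivatives are taken in the directions $e_j$. For $x\in C$ we verify three statements.

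(a) *If $t\neq\tau$, then $(t-\tau)\partial_tf>0$.*

The first two blocks contribute $\gamma\gamma'(1+\sum_j\lambda_j^2\xi_j^2)$ to $\partial_tf$. This has the sign of $t-\tau$ and absolute value at least $|t-\tau|/4$. The other blocks contribute only where some $\chi_n'\ne0$, and these regions are disjoint. In the $n$th region, $|t-\tau|\ge\delta_n/4$. At most two of the other components have nonzero $t$-derivative there, and each has norm at most $1$. Their contribution is at most $2\varepsilon2^{-n}\delta_n<\delta_n/16$.

(b) *If $t=\tau$ and $\zeta_k\ne\zeta_k(z)$, then $(\zeta_k-\zeta_k(z))\partial_{\zeta_k}f>0$.*

The fourth block contributes $\lambda_k^2(\zeta_k-\zeta_k(z))$. At most one $U_j$ depends on $\zeta_k$. By Lemma 3.6(i) and (iii), its contribution is nonpositive and vanishes when $\zeta_k\ge\zeta_k(z)$.

(c) *If $t=\tau$, all $\zeta_k=\zeta_k(z)$, and $\xi_j\ne\xi_j(z)$, then $(\xi_j-\xi_j(z))\partial_{\xi_j}f>0$.*

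For permanent $j$, this is Lemma 3.6(ii). For the other indices, $\partial_{\xi_j}f=\lambda_j^2c_j(\tau)^2\xi_j$.

Thus a critical point $x\in C$ has the same coordinates as $z$. At such a point, $0=\langle\nabla f(x),x-z\rangle=\|Bx\|^2$, so $x=z$. This proves (iv).

*Step 6: failure of the algorithm.* If $t(x)\neq\tau$, then $F=G_n$ near $x$ for all large $n$. Indeed, all sufficiently late changes are confined to slabs that miss a neighbourhood of $x$, apart from the closing of finitely many indices opened earlier.

Let $N_n$ be the event in (14), together with the event in (16) if stage $n$ closes an index. Outside $N_n$, the runs on $G_n$, $F_n$ and $G_{n+1}$ have the same first $n$ queries and answers, and none of these queries has $t=\tau$. It follows that the runs on $G_n$ and $F$ have the same first $n$ iterates outside $\bigcup_{m\ge n}N_m$. This event has probability at most $2^{2-n}$.

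Let $T$ be the set of seeds for which the run on $F$ converges strongly to $z$. Fix $i$, and for this run put

$$T_j=\{\omega\in S_i:\ \xi_j(x_l)>a_i/2\text{ for some }l\}.$$

Suppose that task $i$ has a permanent index $j$. Then test (15) fails at arbitrarily late stages, so $\mathbb P(T_j)\le|S_i|/2$. Since $\xi_j(z)=a_i$, we have $T\cap S_i\subset T_j$.

Otherwise, task $i$ closes infinitely many distinct indices $j$, and along these indices $\mathbb P(T_j)\ge|S_i|/2-o(1)$. Hence the seeds that belong to infinitely many $T_j$ form a subset of $S_i$ of measure at least $|S_i|/2$. For such a seed, Lemma 2.3(ii) shows that $\{x_l\}$ is not relatively compact, so the seed is not in $T$.

In both cases $\mathbb P(T\cap S_i)\le|S_i|/2$. This holds for every dyadic interval, so $\mathbb P(T)=0$ by the Lebesgue density theorem. This proves (v). $\square$

Combining the two directions gives the characterization.

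**Theorem 3.8.** *Assume (A1), with $E_1$ separable, and let $\varphi$ be a modulus. Let $\mathcal K$ be the class of maps $F:E_1\to\ell_2$ that satisfy (A3) and (5) and have a zero in $C$. The following are equivalent.*

(a) *$C$ is compact, or $\int_0^1ds/\varphi(s)=\infty$.*

(b) *Some deterministic local algorithm converges strongly to a zero in $C$ for every $F\in\mathcal K$.*

(c) *Some local algorithm does so with positive probability for every $F\in\mathcal K$.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Theorem 3.7. If $\varphi$ is Osgood, then (b) follows from Theorem 3.5, with the guide of Remark 3.2.

For compact $C$ we use the standard leftmost-branch argument. Take a continuous surjection $\pi:\{0,1\}^{\mathbb N}\to C$. Let $d_n\to0$ be the largest diameter of the image of a cylinder of length $n$. In round $n$, find the lexicographically first word $\sigma$ of length $n$ with

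$$r(\pi(\sigma00\cdots))\le\sqrt{d_n},$$

and output $\pi(\sigma00\cdots)$. If there is no such word, output any point.

Let $\sigma^*$ be the least element of the closed set $\pi^{-1}(\Omega)$. Its prefix of length $n$ qualifies once $Ld_n\le\sqrt{d_n}$. For fixed $m$, the function $r\circ\pi$ is bounded away from zero on the compact set of sequences whose $m$-prefix precedes that of $\sigma^*$. So the selected words eventually share that prefix with $\sigma^*$. The outputs therefore converge to $\pi(\sigma^*)$. $\square$

*Remark 3.9.* For noncompact $C$, strong convergence is thus attainable when $\varphi(s)=\eta s$ with any $\eta>0$, and even when $\varphi(s)=s\log(1/s)$ near zero. It is unattainable when $\varphi(s)=s\log^{1+\delta}(1/s)$ near zero with $\delta>0$, and when $\varphi(s)=s^\theta$ with $0<\theta<1$.

## 4. Application

We apply the results to the ill-posed equation $F(x)=y$, $x\in C$, when only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available. This includes nonlinear integral equations of the first kind posed on a ball of $L^p([0,1])$, $1<p<\infty$, provided they satisfy the hypotheses below.

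A *local regularization method* for a class of maps is a deterministic rule that reads $\delta$ and $y^\delta$, adaptively queries finitely many germs of $F$, and returns a point $x^\delta$. We require that $\operatorname{dist}(x^\delta,\Omega)\to0$ as $\delta\to0$, for every map in the class, every $y\in F(C)$ and all admissible data.

**Theorem 4.1.** *Assume (A1), with $E_1$ separable and $C$ not compact, and let $\varphi$ be a modulus. The class of maps $F:E_1\to\ell_2$ satisfying (A3) and (5) admits a local regularization method if and only if $\varphi$ is Osgood.*

*Proof.* Suppose that such a method exists. Running it with $y^\delta=0$ for $\delta=1,\frac12,\frac13,\dots$ gives a local algorithm. This algorithm converges strongly to the zero of every injective map in the class that has a zero in $C$. By Theorem 3.7, $\varphi$ is Osgood.

Conversely, let $\varphi$ be Osgood. Then so is $\tilde\varphi(s)=s+\varphi(s)$, by (8). Choose a dense sequence $\{w_k\}$ in $C$ and a dense sequence $\{f_i\}$ in the unit ball of $\ell_2$. Put $x^\delta=\Pi_{D^\delta}x_0$, where

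$$D^\delta=\big\{u\in C:\ \langle f_i,F'(w_k)(u-w_k)\rangle\le\tilde\varphi\big(\|F(w_k)-y^\delta\|+\delta\big)\text{ for }i,k\le1/\delta\big\}.$$

Condition (5) shows that $\Omega\subset D^\delta$.

Let $\delta_n\to0$, and pass to a subsequence with $x^{\delta_n}\rightharpoonup\bar x\in C$. Taking limits in each constraint and using density, we get

$$\|F'(w)(\bar x-w)\|\le\tilde\varphi(r(w)),\qquad w\in C.$$

Apply Lemma 3.4(ii) with the modulus $\tilde\varphi$, with $x_n=\bar x$, and with $v_n$ equal to a fixed solution. It gives $\bar x\in\Omega$. Since $\bar x\in D^{\delta_n}$, inequality (7) yields

$$c\|x^{\delta_n}-\bar x\|^p\le\Delta_p(x_0,\bar x)-\Delta_p(x_0,x^{\delta_n}).$$

By weak lower semicontinuity, the upper limit of the right-hand side is at most zero. Thus $x^{\delta_n}\to\bar x$. Every sequence $\delta_n\to0$ has such a subsequence, so $\operatorname{dist}(x^\delta,\Omega)\to0$. $\square$

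In Hilbert spaces, global minimizers of the Tikhonov functional regularize every continuous, weakly closed, injective map [8]. This includes the maps of Theorem 3.7. Hence no procedure that makes finitely many local evaluations can replace the global minimization on that whole class.

## 5. Examples

**Example 1: weak convergence that cannot be upgraded**

Let $E_1=\mathbb R\times\ell_2\times\ell_2$ with its Hilbert norm. Let $C=[-1,1]\times\mathbb B\times\mathbb B$, where $\mathbb B$ is the closed unit ball of $\ell_2$. For $Q=\{0\}$, the nonlinear CQ iteration is

$$x_1\in C,\qquad x_{n+1}=P_C\big(x_n-\lambda F'(x_n)^*F(x_n)\big). \tag{18}$$

**Proposition 5.1.** *There are $\lambda>0$ and a class of injective $C^\infty$ maps $F:E_1\to\ell_2$, each with a zero in $C$, such that (18) converges weakly to the zero for every map in the class. No local algorithm converges strongly to the zero with positive probability for every map in the class.*

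*Proof.* Take all maps produced by the proof of Theorem 3.7, with $\varphi(s)=\sqrt s$, the standard coordinates $(t,\xi,\zeta)$ and $B=0$. Only the claim about (18) remains to be proved.

These maps and their first two derivatives have a common bound on $C$. So $\nabla f$ has a common Lipschitz constant there, which we call $1/\lambda$. The descent lemma gives

$$f(x_{n+1})\le f(x_n)-\frac1{2\lambda}\|x_{n+1}-x_n\|^2,$$

and hence $x_{n+1}-x_n\to0$. The projection satisfies

$$\langle x_{n+1}-x_n+\lambda\nabla f(x_n),u-x_{n+1}\rangle\ge0,\qquad u\in C.$$

Since $\nabla f$ is sequentially weak-to-norm continuous, every weak cluster point $\bar x$ satisfies $\langle\nabla f(\bar x),u-\bar x\rangle\ge0$ for all $u\in C$.

Take for $u$ the point $\bar x$ with one block replaced by the corresponding block of $z$. Do this for the blocks $t$, $\zeta$ and $\xi$, in that order. Statements (a), (b) and (c) of Step 5 then show that $\bar x=z$. $\square$

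**Example 2: no uniform rate for $\eta>1$**

Suppose that $Q$ is a point and that (4) holds on $C$ with $\eta<1$. Then the half-space

$$\{u:\langle g(x_n),u-x_n\rangle\le-(1-\eta)r(x_n)\}$$

contains $\Omega$. The shrinking projection method with these cuts satisfies $(1-\eta)r(x_n)\le L\|x_{n+1}-x_n\|$. By (7), its best residual after $n$ steps is $O(n^{-1/p})$, with a constant that depends on $F$ only through $L$ and $\eta$. No such bound holds for $\eta>1$.

**Proposition 5.2.** *Let $\eta>1$, let $C$ be the unit ball of $\ell_2$, and let $\{e_j\}$ be the standard basis. There are $C^\infty$ maps $\Phi_j:\ell_2\to\ell_2\times\mathbb R$, differing only by permutations of coordinates, with the following properties. Each satisfies (A3) and (4), has a Lipschitz inverse on its range, and vanishes at $e_j$. For every local algorithm and every $n$, there is $j$ such that the run on $\Phi_j$ satisfies*

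$$\mathbb P\big\{\|\Phi_j(x_l)\|\ge\|\Phi_j(0)\|=1\text{ for all }l\le n\big\}\ge\tfrac12.$$

*Proof.* The function $W(t)=|t|^{1/4}$ satisfies

$$W(t)\le\frac32\int_0^1W(t+\sigma s)\,d\sigma,\qquad t,s\in\mathbb R. \tag{19}$$

By symmetry and scaling, it suffices to check $t=1$. If the other endpoint of the interval is nonnegative, the average is at least $4/5$. If it is $-b<0$, the average is

$$\frac45\cdot\frac{1+b^{5/4}}{1+b}\ge\frac45\,2^{-1/4}>\frac23.$$

Property (19) is preserved by taking the maximum with a positive constant, and by convolution with a probability density.

For small $\rho>0$, let $W_\rho$ be the convolution of $\max\{|t|,2\rho\}^{1/4}$ with a smooth probability density supported in $[-\rho,\rho]$. Define $h$ by

$$h(0)=0,\qquad h'=c_\rho\big(W_\rho-(2\rho)^{1/4}\big),$$

where $c_\rho$ is chosen so that $h(1)=1$. Then $h'\ge0$, $h=0$ on $[-\rho,\rho]$, and $c_\rho\to5/4$ as $\rho\to0$. By (19), every difference quotient $m=(h(t')-h(t))/(t'-t)$ satisfies

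$$h'(t)\le\tfrac32m+d,\qquad d=\tfrac12c_\rho(2\rho)^{1/4}.$$

Put $\varepsilon=\sqrt{\eta^2-1}$, and fix $\rho$ so small that $2d\le\varepsilon(1-2d)$. We claim that

$$|h'(t)-m|\le\max\{m,\varepsilon|1-m|\}. \tag{20}$$

This is clear if $h'(t)\le2m$. Otherwise $m<2d$, and then $0\le h'(t)-m\le2d\le\varepsilon(1-m)$.

Now define

$$\Phi_j(x)=\big(\varepsilon(x-h(t)e_j),\ h(t)-1\big),\qquad t=\langle e_j,x\rangle .$$

The point $x$ is a continuous affine function of $\Phi_j(x)$, and $\Phi_j(e_j)=0$. The remainder in (4) vanishes if $t'=t$, and otherwise its norm is $\eta|h'(t)-m|\,|t'-t|$. Also,

$$\|\Phi_j(x')-\Phi_j(x)\|\ge\max\{m,\varepsilon|1-m|\}\,|t'-t|.$$

So (20) proves (4).

Finally, $\Phi_j$ agrees with $\Phi_0(x)=(\varepsilon x,-1)$ on the open slab $|\langle e_j,x\rangle|<\rho$. Run the algorithm on $\Phi_0$. For large $j$, with probability at least $1/2$, its first $n$ queries and iterates all lie in this slab. On that event the run on $\Phi_j$ is the same, and all $n$ residuals are at least $1$. $\square$

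Hiding a direction in a slab is a standard device. See [23] for a related lower bound for nondegenerate stationary point problems. Proposition 5.2 shows that, for $\eta>1$, no local algorithm can supply a guide with a uniform rate.

## 6. Conclusion and final remarks

Strong convergence by projection extends from the linear split feasibility problem to nonlinear problems satisfying the one-sided inequality (9) with an Osgood modulus, once a guide is available. For $\ell_2$-valued equations on bounded noncompact convex sets in the separable spaces considered here, Osgood's condition is also necessary within the scale (5), whatever local algorithm is used. In particular, the weak-to-strong principle of convex feasibility fails for general smooth nonlinear problems.

The results have limits. Algorithm 3.1 stores a growing number of half-spaces, and when $\eta>1$ its guide may require a global search. The maps of Theorem 3.7 are smooth but not analytic, and their derivatives need not be injective. We have not decided whether uniform residual rates exist at $\eta=1$.
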